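# Entropy cost of suppressing autocorrelations in binary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron that contradicts its own predictions keeps the autocorrelation sums of its output bounded, and its learning rates shape their profile. We ask which profiles any generator can produce if the series is to remain unpredictable. Let $b_N$ be a nondecreasing bound, uniform in time, on the root mean square of the sums at the first $N$ lags. For stationary binary series with entropy rate $h\ge h_0>0$ we prove the sum rule $\sum_N b_N^{-2}\le K(h_0)(\ln2-h)$. For a single window of $N$ lags, with $b_N^2$ above a constant times $N$, this gives the entropy cost up to a constant factor. Conversely, for any $\delta>0$, every nondecreasing profile with a convergent sum is attained up to a factor $O((\ln N)^\delta)$ at entropy at least $\ln2-\delta$. In particular, $b_N=O(\sqrt N(\ln N)^a)$ is compatible with positive entropy if and only if $a>1/2$.

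---

A Hebbian perceptron with $N$ inputs that watches a series $S_t=\pm1$ accumulates in its weights the sums

$$C_j^T=\sum_{t=1}^T S_tS_{t-j},\qquad j=1,\dots,N .$$

For coin tosses these grow like $\sqrt T$. Metzler, Kinzel, Ein-Dor and Kanter [1], following Zhu and Kinzel [2], let the perceptron continue the series with the opposite of its prediction. In this Confused Bit Generator (CBG) the first $N$ sums stay bounded, and individual learning rates $\eta_j$ control their sizes $b_j$. Treating the inputs as random patterns, Ref. [1] estimates $b_j^2=(\pi/8)\sum_i\eta_i/\eta_j$. For every choice of rates this estimate obeys

$$\sum_j b_j^{-2}=8/\pi .$$

The same paper suggests that shaping is limited by the number of sequences that remain available. Here we show that the sum above measures this loss of phase space, whatever the generator.

For a stationary binary series let $h$ be the entropy rate in nats, and put

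$$\mathcal E_N=\sup_{T\ge1}\ \mathbb E\sum_{j=1}^N (C_j^T)^2 .$$

This is a Bernasconi energy [3] of range $N$. Up to the scale set by the learning rate, it is also the largest mean square displacement of the weight vector. We call a series unpredictable if $h>0$, since for $h=0$ the next bit is almost surely a function of the past. A *profile* is a positive nondecreasing sequence $b_N$, and the series *meets* it if $\mathcal E_N\le Nb_N^2$ for all $N$.

Section I proves that an unpredictable series can meet a profile only if $\sum b_N^{-2}$ converges. Section II shows that the resulting entropy bound has the right order for one window. Section III treats all windows at once, losing an arbitrarily small power of $\ln N$. Both constructions control mean squares summed over lags.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius norm. Integrals over angles are normalized, $\hat x(\theta)=\sum_jx_je^{ij\theta}$, and $\check f(j)$ are the Fourier coefficients of $f$. The constant $K$ may change from line to line. Other notation is local to each section.

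## I. The sum rule

For one lag the question is classical. The products $S_tS_{t-1}$ then have a bounded running sum, and the redundancy of the best such codes is of the order of the inverse variance of that sum [4]. For many lags the constraints are quadratic and dependent. Results that link predictability to the power spectrum [5] do not apply, because a series with all $\mathcal E_N$ finite has a white spectrum.

**Theorem 1.** *For every $h_0>0$ there is a $K$ such that each stationary binary series with $h\ge h_0$ satisfies*

$$\sum_{k\ge0}\frac{4^k}{\mathcal E_{2^k}}\le K(\ln2-h).\tag{1}$$

*If the series meets a profile $b$, with infinite values allowed, then $\sum_Nb_N^{-2}\le K(\ln2-h)$.*

The second statement follows from the first, since the terms with $2^k\le N<2^{k+1}$ add up to at most $4^k/\mathcal E_{2^k}$.

The proof follows the information contained in a noisy reading of the weights. After $2N$ steps it is of order $N$, and after a large multiple of $\mathcal E_N/N$ steps little of it is left. It can only be lost through dependence between adjacent stretches of the series, and dependence costs entropy. Constants in this section depend only on $h_0$.

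### A. Elementary bounds

**Lemma 1.** *For any stationary binary series, $\mathcal E_N\ge N^2/8$ when $N$ is a power of two, and $\ln2-h\ge1/(8\mathcal E_1)$.*

*Proof.* The first bound is the usual rank argument [6], and it is trivial for $N=1$. Otherwise consider the $N$ vectors $(S_{t-i})_{t=1}^{N/2}$, $0\le i<N$. Their Gram matrix has trace $N^2/2$ and rank at most $N/2$. Its squared entries therefore sum to at least $N^3/2$, of which the diagonal supplies $N^3/4$. The rest has expectation at most $2N\mathcal E_N$.

For the second bound let $m_t$ be the mean of $S_t$ given the past. Then

$$\mathbb E(C_1^T)^2=T+2\sum_{t\le T}\mathbb E\,C_1^{t-1}S_{t-1}m_t .$$

Cauchy–Schwarz and $T\to\infty$ give $\mathbb Em_0^2\ge1/(4\mathcal E_1)$. Pinsker's inequality gives $\ln2-h\ge\mathbb Em_0^2/2$. ∎

Let $H(n)$ be the entropy of $n$ consecutive bits, and let $d_m=2H(m)-H(m-1)-H(m+1)\ge0$. Then

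$$H(n)=nh+\sum_{m\ge1}d_m\min(m,n),\qquad \sum_md_m\le\ln2-h .\tag{2}$$

Put $\Phi(L)=\sum_{m\le3L}m\,d_m$. For $N\le L$ and $N=Mn$, Eq. (2) gives

$$2H(L+N)-H(2L+N)-H(N)\le\Phi(L),\tag{3}$$

$$3MH(n)-H(3N)\le3M\,\Phi(N).\tag{4}$$

### B. Information in the weights

Fix a power of two $N$, and let $L\in\{2N,4N,\dots\}$. The vector $V=(C_j^L)_{j\le N}$ depends on the bits in $(-N,L]$. Cut this window into pieces of length $N$. Let $Z$ consist of every second piece, including the first and the last. With an independent standard Gaussian vector $G$, define the conditional mutual information

$$J(L)=I\big(V;\sqrt{\gamma/L}\,V+G\,\big|\,Z\big).$$

The constant $\gamma$ is chosen below.

We use the identity of Guo, Shamai and Verdú [7]. For a square-integrable vector $U$ and $Y_s=\sqrt s\,U+G$,

$$I(U;Y_\gamma|Z)=\frac12\int_0^\gamma\mathbb E\,|U-\mathbb E(U|Y_s,Z)|^2\,ds .\tag{5}$$

In particular,

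$$J(L)\le\gamma\,\mathcal E_N/(2L).\tag{6}$$

**Lemma 2.** *If $h\ge h_0$, there are $c,\gamma,N_0>0$ such that $J(2N)\ge cN-K\Phi(N)$ for all powers of two $N\ge N_0$.*

*Proof.* Call $D\in\{0,\pm2\}^n$ *thin* if $|\hat D(\theta)|^2\ge an$ only on a set of measure less than $a$. We first count the thin vectors.

By averaging, some grid $\theta_0+2\pi\mathbb Z/n$ contains fewer than $an$ such frequencies. Moving $\theta_0$ to a nearest multiple of $n^{-2}$ changes $\hat D$ by at most 2. For large $n$, Parseval's identity then places $D$ within $2\sqrt{an}$ of the span of fewer than $an$ grid exponentials. The ball of radius $2\sqrt n$ in this span has a $\sqrt{an}$-net of size at most $(1+4/\sqrt a)^{2an}$. Two vectors of $\{0,\pm2\}^n$ within $3\sqrt{an}$ of one net point differ in at most $9an$ coordinates.

Hence there are at most $e^{\psi(a)n+O(\ln n)}$ thin vectors, where $\psi(a)\to0$ as $a\to0$. Fix $a$ so that this is at most $e^{h_0n/4}$ for large $n$. A random $D$ has entropy at most $\ln2+h_0n/4+n\ln3\cdot\mathbb P(D\text{ not thin})$. Thus, for large $n$,

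$$H(D)\ge h_0n/2\quad\Longrightarrow\quad\mathbb P(D\text{ not thin})\ge h_0/8 .\tag{7}$$

Choose a power of two $M\ge16/(ah_0)$, and set $\gamma=17M^4/a^2$. For $L=2N$, the bits outside $Z$ form $M$ blocks $B_1,\dots,B_M$ of length $n=N/M$. Let $Y=\sqrt{\gamma/2N}\,V+G$.

Define the *deficit* of a family of $r$ blocks, each distributed as $B_1$, to be $rH(n)-H(\text{family}\,|\,Y,Z)$. It is nonnegative and cannot increase when a block is removed. By (4), the deficit of $B_1,\dots,B_M$ satisfies

$$\Delta\le3M\Phi(N)+J(2N).$$

It therefore suffices to rule out $2^M\Delta\le h_0n/2$. Suppose this inequality holds.

We use the copying device familiar from information inequalities [8]. For $i=1,\dots,M$ in turn, adjoin a conditionally independent copy $B_i'$ of $B_i$, given $Y$, $Z$ and all other blocks present. Each step adds $H(n)-H(B_i\,|\,\text{others},Y,Z)$ to the deficit, and so at most doubles it. By induction, every selection of one block from each pair has the original joint law with $(Y,Z)$.

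The differences $D_i=B_i-B_i'$ satisfy

$$H(D_i)\ge H(B_i'|B_i)\ge H(n)-2^M\Delta\ge h_0n/2 .$$

Let $\nu(\theta)$ count the indices $i$ with $|\hat D_i(\theta)|^2\ge an$. By (7), $\mathbb E\int\nu\ge2$. Since $\binom\nu2\ge\nu-1$,

$$\mathbb E\sum_{i<l}\int|\hat D_i|^2|\hat D_l|^2\ge a^2n^2 .\tag{8}$$

Now take the alternating sum of $V$ over the four selections in positions $i$ and $l$. It equals the cross-correlation of $D_i$ and $D_l$, all of whose lags lie between 1 and $N$. Its squared norm is thus the integral in (8). Each of the four values of $V$ is at root mean square distance $N\sqrt{2/\gamma}$ from $\sqrt{2N/\gamma}\,Y$. The left side of (8) is therefore at most $\binom M2\cdot32N^2/\gamma<a^2n^2$, a contradiction. ∎

### C. Doubling the time

The next step adapts the Stam–Blachman argument to dependent summands. Related inequalities, under additional conditions on the dependence, are due to Takano and Johnson [9].

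**Lemma 3.** *For $0<\gamma_0<\gamma$,*

$$J(2L)\ge J(L)-\Phi(L)-\sqrt{N\Phi(L)\ln(\gamma/\gamma_0)}-\gamma_0\mathcal E_N/L .$$

*Proof.* Let $W_1$ and $W_2$ be the bits in $(-N,L]$ and $(L-N,2L]$. Let $\sqrt L\,U_i$ and $Z_i$ be the versions of $V$ and $Z$ in these windows. The piece $Z_0$ common to both windows belongs to both $Z_i$. By (3),

$$I(W_1;W_2|Z_0)\le\Phi(L).\tag{9}$$

Put $Z=(Z_1,Z_2)$, $Y_i=\sqrt s\,U_i+G_i$ and $e_i=U_i-\mathbb E(U_i|Y_1,Y_2,Z)$. All mutual informations below are taken at $s=\gamma$. Observing both $Y_i$ is at least as good as observing their sum, so (5) gives

$$J(2L)\ge\frac14\int_0^\gamma\mathbb E|e_1+e_2|^2ds=\frac12I(U_1,U_2;Y_1,Y_2|Z)+\frac12\int_0^\gamma\mathbb E\,e_1\!\cdot e_2\,ds .$$

The information on the right equals

$$2J(L)-I(Y_1;Z_2|Z_1)-I(Y_2;Y_1,Z_1|Z_2).$$

By (9) and data processing, this is at least $2J(L)-2\Phi(L)$.

For the last integral let $u=\mathbb E(U_1|Y_1,Y_2,Z)-\mathbb E(U_1|Y_1,Z)$. Applying (5) to $U_1$, to $U_2$ and to the pair shows that

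$$\frac12\int_0^\gamma\mathbb E|u|^2ds\le I(Y_1;Y_2|Z)\le\Phi(L).$$

The error $e_1$ is orthogonal to functions of $(Y_1,Y_2,Z)$, and $G_2$ is independent of $(U_1,Y_1,Z)$. Hence

$$\sqrt s\ \mathbb E\,e_1\!\cdot e_2=-\mathbb E\,e_1\!\cdot G_2=\mathbb E\,u\cdot G_2 .$$

Apply Cauchy–Schwarz to the integral over $s>\gamma_0$. For $s\le\gamma_0$ use $|\mathbb E\,e_1\cdot e_2|\le\mathcal E_N/L$. ∎

### D. Summing over scales

*Proof of Theorem 1.* Let $N\ge N_0$ be a power of two with $\mathcal E_N<\infty$. Let $L^*$ be the least power of two that is at least $\max(2N,\gamma\mathcal E_N/(cN))$. Lemma 1 gives $L^*\le K\mathcal E_N/N$, and (6) gives $J(L^*)\le cN/2$.

For $L=\rho L^*<L^*$ use Lemma 3 with $\gamma_0=\gamma\rho^2/8$. Its last term is at most $c\rho N/8$. Its square root is at most $c\rho^{1/4}N/64+K\rho^{-1/2}\Phi(L)$. Summed over $\rho=1/2,1/4,\dots$, the multiples of $N$ contribute at most $cN/4$. Comparison with Lemma 2 yields

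$$\frac{cN}4\le K\sum_{L\le L^*}\Phi(L)\sqrt{L^*/L},$$

where $L$ runs over powers of two. Inserting the definition of $\Phi$, we obtain

$$\frac N{L^*}\le K\sum_{m\le3L^*}d_m\sqrt{m/L^*}.\tag{10}$$

Among the $N$ that share one value of $L^*$, the left sides of (10) add up to at most twice the largest. Summing (10) over the distinct values of $L^*$ therefore gives

$$\sum_{N\ge N_0}\frac{N^2}{\mathcal E_N}\le K\sum_md_m\le K(\ln2-h),$$

with $N$ running over powers of two. The terms with $N<N_0$ contribute at most $K/\mathcal E_1$, which Lemma 1 covers. ∎

### E. Counting sequences

Finite words and stationary series are connected by a standard averaging argument. Suppose that random words of lengths $T\to\infty$ have entropy at least $(h_1-o(1))T$, and that

$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\sum_{j\le N}(C_j^t)^2\le e_N .\tag{11}$$

Products involving an index below 1 are omitted. Shift each word by a uniformly random amount and take a weak limit. The limit is stationary, and it has $h\ge h_1$ by concavity and subadditivity of entropy. It has $\mathcal E_N\le4e_N$, because a sum over an interval is a difference of two values of $C_j^t$.

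Theorem 1 thus limits the available phase space directly. If a profile has $\sum b_j^{-2}=\infty$, only $e^{o(T)}$ words of length $T$ satisfy $|C_j^t|\le b_j$ for all $j$ and $t\le T$.

## II. A generator for one window

For single finite words, a square-root bound on the largest autocorrelation has recently been announced [10]. Here the sums must stay bounded forever, at a controlled cost in entropy.

**Theorem 2.** *There is an absolute constant $K$ such that, for all $N$ and $E\ge KN^2$, some stationary binary series has $\mathcal E_N\le E$ and $\ln2-h\le KN^2/E$.*

By Theorem 1, the least possible cost in this range is therefore of exact order $N^2/E$.

### A. Dynamics of a single frequency

The generator corrects each frequency separately, at a bounded rate. This leads to a queue of Lindley's type [11]. Write $[x]_\kappa$ for $x$ clipped to $[-\kappa,\kappa]$.

**Lemma 4.** *Let $D_0=0$ and $D_{i+1}=D_i+g_i-[D_i]_\kappa$, with real random $g_i$. Suppose that each sum of $m$ consecutive $g_i$ has modulus at most $m\kappa/2+\chi$, where $\|\chi\|_{18}\le\lambda\kappa m^{2/3}$ and $\lambda\ge1$. Then $\|D_i\|_4\le K\lambda^5\kappa$.*

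*Proof.* If $D_i>\kappa$, go back to the last time at which $D\le\kappa$, and argue symmetrically if $D_i<-\kappa$. This gives

$$|D_i|\le\kappa+\max_m\big(|g_{i-m}+\dots+g_{i-1}|-m\kappa\big)_+ .$$

For $x\ge\kappa$, Markov's inequality bounds $\mathbb P(|D_i|>\kappa+x)$ by

$$\sum_m\frac{(\lambda\kappa)^{18}m^{12}}{(x+m\kappa/2)^{18}}\le K\lambda^{18}(\kappa/x)^5 .$$

Integrating against $x^3\,dx$ proves the claim. ∎

We also need a multiplier bound. Let $q_j$ be bounded by 1, be supported in an interval of length $O(N)$, and have increments $O(1/N)$. Then

$$\int|\hat q|\le K .\tag{12}$$

To see this, split the integral at $|\theta|=1/N$ and apply Cauchy–Schwarz and Parseval to $q$ and to its increments.

### B. The generated series

*Proof of Theorem 2.* Use blocks of length $\tau\ge K_0N$, with $K_0$ large, and put $\kappa=\sqrt{N\tau}$. Let $\varphi_j=\varphi(j/N)$, where $\varphi$ is smooth and even, equals 1 on $[-1,1]$ and is supported in $(-2,2)$.

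At the start of block $i$ the generator holds a real even function $D_i(\theta)$, with $D_0=0$. Put $s=[D_i]_\kappa$ and

$$\rho_j=-\frac{\varphi_j\,\check s(j)}{\tau-|j|}\quad(j\ne0),\qquad\rho_0=0,\qquad R_j=\operatorname{arsinh}(e\rho_j).$$

By (12), $|\hat\rho|\le K\sqrt{N/\tau}$. Since $\sum|R_j-e\rho_j|\le K\sum\rho_j^2$, also $|\hat R|\le K\sqrt{N/\tau}\le1/2$.

Draw a centred Gaussian vector $X$ on the block with covariance $\delta_{tu}+R_{t-u}$. Given $X$, draw independent bits with means $\sin X_t$. Given the earlier blocks, the bits have mean zero and correlations $e^{-1}\sinh R_j=\rho_j$. The mean increment of $C_j$ over the block is thus $-\varphi_j\check s(j)$.

Let $\nu_j$ be the actual increment minus this mean, and update

$$g_i(\theta)=\sum_{j\ne0}\varphi_j\nu_{|j|}e^{ij\theta},\qquad D_{i+1}=D_i+g_i-s .$$

Then $C_j^{i\tau}=\check D_i(j)$ for $1\le j\le N$.

We next bound the noise, conditionally on the earlier blocks. Pisier's inequality [12] states that $\|f-\mathbb Ef\|_p\le K_p\|\,|\nabla f|\,\|_p$ for a function of a standard Gaussian vector. Together with Hoeffding's inequality, it bounds $\|v\cdot\sin X\|_p$ and $\|v\cdot S\|_p$ by $K_p|v|$.

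For a matrix $A$ with zero diagonal, a second application bounds the centred form $(\sin X)^\top A\sin X$ by $K_p|A|_F$. The difference between this form and $S^\top AS$ is a martingale in the rounding errors, and Burkholder's inequality gives the same bound for it. Terms that join two blocks are linear in the new block, so the linear bound, used twice, covers them.

Hence $\|g_i(\theta)\|_{18}\le K\kappa$. The $g_i(\theta)$ are martingale differences, so Lemma 4 applies with $\lambda=K$. Parseval's identity gives

$$\mathbb E\sum_{j\le N}(C_j^{i\tau})^2\le KN\tau .$$

An incomplete block adds a mean of squared norm at most $\tau^2\sum\rho_j^2\le KN\tau$, and a variance of at most $K\tau$ per lag.

For $R=0$ the bits are fair and independent. By data processing, the entropy lost in a block is at most the relative entropy of the two Gaussian laws, which is at most $\tau\sum R_j^2\le KN$. Section I E now gives a stationary series with $\mathcal E_N\le KN\tau$ and $\ln2-h\le KN/\tau$. Choose $\tau$ proportional to $E/N$. ∎

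## III. A generator for all windows

**Theorem 3.** *Let $b$ be a finite nondecreasing profile with $\sum b_N^{-2}<\infty$, and let $\delta>0$. There are a stationary binary series and a constant $K=K(b,\delta)$ with*

$$h\ge\ln2-\delta,\qquad\mathcal E_N\le K\,Nb_N^2(\ln N)^\delta\quad(N\ge2).$$

Each octave of lags needs a filter of some amplitude $\beta_k$. The hypothesis essentially controls $\sum\beta_k^2$, whereas $\sum\beta_k$ may diverge. Many filters must therefore share one source of noise, and they will interfere. We remove the interference by forcing each shared filter to average exactly to zero over long stretches of time. The net correction is supplied by a much weaker private filter.

It suffices to take $\delta<1/50$ and to obtain the exponent $34\delta$. Until the last step, constants depend only on $\delta$ and on the order $p$ of a moment. The power of two $n_0$ is chosen large in terms of $\delta$.

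### A. Levels and channels

Choose a smooth $\varphi$ supported in $(1/2,2)$ such that $\varphi_k(j)=\varphi(j/2^k)$ satisfies $\sum_{k\ge0}\varphi_k(j)^2=1$ for $j\ge1$. *Level* $k$ treats the lags near $N_k=2^k$.

Let $\varepsilon_k$ be proportional to $2^k/b^2_{\lceil2^{k-1}\rceil}$, with $\sum\varepsilon_k=1$. This is possible by Cauchy condensation. Let $n=n_k$ be the least power of two that is at least $\max(k+1,n_0)$, and put $\beta_k^2=(\varepsilon_k+1/n)/2$. Let $\tau_k$ be the least power of two that is at least $N_kn^{24\delta}/\beta_k^2$, so that $4N_k\le\tau_k\le n^2N_k$. Set

$$\sigma=\sqrt{N_k\tau_k},\qquad\kappa=n^{5\delta}\sigma,\qquad\kappa'=n^{-4}\sigma,\qquad r=n^{150}.$$

The *blocks* of level $k$ are the intervals $(i\tau_k,(i+1)\tau_k]$, $i\ge0$. They are grouped into consecutive *epochs* of $r^3$ blocks.

A *channel* $c$ is a set of levels with a common value $n=n_c$, together with an amplitude $a_c$. Each level belongs to two channels:

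- Its *private* channel contains only that level and has $a_c=n^{-2}$.
- Its *shared* channel contains all levels with the same $n$ and the same residue modulo $\lceil n^\delta\rceil$. It has $a_c=n^{-3\delta}$.

Put $R_c=n_c^\delta$. For large $n_0$,

$$\sum_ca_cR_c\le\delta,\qquad\sum_{k\in c}\beta_k^2\le1 .\tag{13}$$

Moreover, all blocks of $c$ have length at most $4^{n_c}$. If $l<k$ belong to one channel, the epochs of $l$ have length at most $N_k/4$.

In each of its channels, level $k$ selects real weights $w_j$ at the start of each block. They are supported where $\varphi_k(j)\neq0$ and satisfy $|\hat w|\le\beta_k$. Define $(W_k)_{ts}=w_{t-s}$ for $s$ in the first half of the block, and zero for $s$ in the second half. Then $W_k$ is block diagonal with operator norm at most $\beta_k$. Put

$$F_k=(\beta_k^2-W_kW_k^\top)^{1/2},\qquad L^c=\sum_{k\in c}W_k,\qquad Z^c=X^c+L^cX^c+\sum_{k\in c}F_k\Xi^{c,k},$$

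where $X^c$ and $\Xi^{c,k}$ are independent standard Gaussian sequences.

We realize all Gaussian variables as increments of independent Brownian motions. Each time step consists of two unit slots. The first slot of step $t$ reveals $X^c_t$, and it reveals $\Xi^{c,k}$ on any block that begins at $t$. Thus $Z_t^c$ is a stochastic integral with a predictable integrand, completed by the end of that slot. The matrix of quadratic covariations is

$$\Sigma^c=\Big(1+\sum_{k\in c}\beta_k^2\Big)\mathbf 1+L^c+L^{c\top}+\sum_{k\ne l}W_kW_l^\top .\tag{14}$$

Its diagonal entries are at most 2.

Stop each integral when it first reaches $\pm R_c$. Call the result $\bar Z^c_t$, and call its covariation matrix $\bar\Sigma^c$. By (13), $\mu_t=\sum_ca_c\bar Z_t^c$ satisfies $|\mu_t|\le\delta$.

The second slot reveals a standard Gaussian $\xi_t$. We put $S_t=\operatorname{sign}(\xi_t-\vartheta_t)$, with the threshold $\vartheta_t$ chosen so that $S_t$ has conditional mean $\mu_t$. Every bit then has entropy at least $\ln2-\delta$ given its predecessors.

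### B. Dynamics of the weights

Write $A\!:\!\Sigma=\sum A_{ts}\Sigma_{ts}$, with indices $t,s\geq1$. For a level $k$, a frequency $\theta$ and an interval $J$, define the noise

$$g(J)=A:\Big(SS^\top-\sum_ca_c^2L^c\Big),\qquad A_{ts}=1_J(t)\,\varphi_k(t-s)\,e^{i\theta(t-s)}.\tag{15}$$

Let $g_i$ be its value on block $i$. The level keeps two functions of $\theta$, starting from $D_0=U_0=0$. Their real and imaginary parts are updated separately by

$$D_{i+1}=D_i+g_i-s_i',\qquad s_i'=[D_i]_{\kappa'},\qquad U_{i+1}=U_i+s_i .$$

Here $U_{i+1}$ is the point nearest to $D_i$ subject to

$$|s_i|\le\kappa,\qquad|U_{i+1}|\le\kappa\min\big(r,\operatorname{dist}(i+1,r^3\mathbb Z)\big).\tag{16}$$

These constraints are compatible by induction. In block $i$ the shared channel uses the weights

$$w_j=-\frac{2}{a_c^2\tau_k}\,\varphi_k(j)\,\check s_i(j),\tag{17}$$

and the private channel uses the same formula with $s_i'$.

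The update rules are odd, so the weights are real. By (12), both channels have $|\hat w|\le Kn^{11\delta}\sqrt{N_k/\tau_k}\le\beta_k$, as required. Since $U$ vanishes at the ends of epochs, **the weights of a shared channel sum to zero over every epoch**.

### C. Bounds on the covariations

For a finite vector $Y$ of stochastic integrals with covariation matrix $\Gamma$, call $\|\Gamma\|_{\rm op}^{1/2}$ its *size*. This is the pathwise operator norm of the map from $v$ to the integrand of $v\cdot Y$, so it is subadditive. The next lemma completes a martingale to a Gaussian vector, a device used for example in [13].

**Lemma 5.** *If $Y$ has size at most $\Lambda$ almost surely, then $\|B:(YY^\top-\Gamma)\|_p\le K\Lambda^2|B|_F$ for every deterministic matrix $B$.*

*Proof.* Put $G=Y+(\Lambda^2-\Gamma)^{1/2}G'$, with an independent standard Gaussian $G'$. Because $\mathbb E\exp(iv\cdot Y+v^\top\Gamma v/2)=1$, the vector $G$ is Gaussian with covariance $\Lambda^2\mathbf 1$. Averaging $B:(GG^\top-\Lambda^2\mathbf 1)$ over $G'$ gives $B:(YY^\top-\Gamma)$. Jensen's inequality and the moment bound for Gaussian quadratic forms finish the proof. ∎

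**Lemma 6.** *For every channel $c$ the following hold.*

*(a) Let $\mathcal F\subset c$. If $y_t$ is a constant multiple of $e^{i\omega t}$ on each epoch of each level in $\mathcal F$, then $|\sum_{l\in\mathcal F}W_l^\top y|\le|y|$.*

*(b) If $y$ is supported in an interval of length $T$, the same bound holds for $\mathcal F=\{l\in c:N_l>4T\}$.*

*(c) On an interval of length $T\ge2$, both $Z^c$ and $\bar Z^c$ have size at most $K\min(\ln^2T,n_c^2)$.*

*(d) Each site is stopped with probability at most $Ke^{-R_c}$. An interval of length $T$ contains at most $Ke^{-R_c}(T+\chi_c)$ stopped sites, where $\|\chi_c\|_p\le Kn_c^2\sqrt T$.*

*Proof.* (a) We have $(W_l^\top y)_s=y_sf_l(s)$, where $f_l$ equals $\hat w(\omega)$ on first halves of blocks and vanishes on second halves. For $l<l'$, the function $f_{l'}$ is constant on each epoch of $l$, while $f_l$ sums to zero there. The vectors $W_l^\top y$ are therefore orthogonal, and (13) applies.

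(b) The vector $W_l^\top y$ is supported between $N_l/4$ and $2N_l$ steps before the start of the interval. These supports are disjoint within a channel, so (13) applies again.

(c) The integrand of $v\cdot Z^c$ has squared norm

$$|v+L^{c\top}v|^2+\sum_k|F_kv|^2 .\tag{18}$$

By (b) and (13), the size of $Z^c$ is at most $K\ln T$.

For $\bar Z^c$ we use the Rademacher–Menshov decomposition. The stopping times cut the time axis into at most $T+1$ pieces, and each stopped integrand retains an initial run of pieces. Split every run into dyadic groups. For each group length, the resulting operator is a direct sum of compressions of the original one. Stopping thus costs a factor of at most $K\ln T$.

Finally, both operators are block diagonal over the longest blocks of $c$. We may therefore replace $T$ by $4^{n_c}$.

(d) Put $M_t^\pm=\exp(\pm\bar Z^c_t-\bar\Sigma^c_{tt}/2)$. These variables have mean 1 and bounded moments. At a stopped site, $M_t^++M_t^-\ge e^{R_c-1}$. It remains to bound $\sum_t(M_t-1)$ for either sign.

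If $\ell_t(u)$ is the integrand of $\bar Z_t^c$, this sum has integrand $\pm\mathbb E_uf(u)$. Here $f(u)=\sum_tM_t\ell_t(u)$, and $\mathbb E_u$ conditions on the history up to time $u$. Stein's inequality [14] states, for $1<p<\infty$, that

$$\Big\|\Big(\int|\mathbb E_uf(u)|^2du\Big)^{1/2}\Big\|_p\le K\Big\|\Big(\int|f(u)|^2du\Big)^{1/2}\Big\|_p .$$

By (c), the right side is at most $Kn_c^2\|(\sum M_t^2)^{1/2}\|_p\le Kn_c^2\sqrt T$. The Burkholder–Davis–Gundy inequality gives the claim. ∎

### D. Size of the noise

**Lemma 7.** *Fix a level $k$, a frequency $\theta$ and $p\ge2$.*

*(a) If $J$ consists of $m$ consecutive blocks, then $|g(J)|\le m\kappa'/2+\chi$ with $\|\chi\|_p\le Kn^4\sigma m^{2/3}$.*

*(b) If $J$ lies within one block, then $\|g(J)\|_p\le Kn^{4\delta}\sigma$.*

*Proof.* Write $N=N_k$, and take $m=1$ in case (b). The indices involved lie in an interval of length $T=2m\tau_k$, and $|A|_F\le K\sigma\sqrt m$. Call a channel *small* if $n_c\le n^\delta$, and *large* otherwise. With $\bar\Sigma=\sum a_c^2\bar\Sigma^c$,

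$$g(J)=\sum_ca_c^2A:(\Sigma^c-L^c)+\sum_ca_c^2A:(\bar\Sigma^c-\Sigma^c)+A:(SS^\top-\bar\Sigma).\tag{19}$$

We treat the three terms in turn, using (12) and

$$\varphi_k(t-s)e^{i\theta(t-s)}=\int\hat\varphi_k(\theta-\omega)\,e^{i\omega t}e^{-i\omega s}\,d\omega .\tag{20}$$

*Interference.* By (14) and the supports of the filters, the first term involves only $W_{k'}W_l^\top$ with $l<k'$ in a shared channel and $k-1\le k'\le k+2$. By taking differences we may assume $J=(0,t_1]$. Let $t_0\le t_1$ be the largest multiple of $N$. It ends an epoch of each such $l$.

If $1_J(t)$ is replaced by $1_{s\le t_0}$, the contribution becomes

$$\sum_{u\le t_0}\sum_{j,j'}(W_{k'})_{u+j,u}\,(W_l)_{u+j',u}\,\varphi_k(j-j')e^{i\theta(j-j')} .$$

This vanishes, because on each epoch of $l$ the first factor is constant and the second sums to zero.

The replacement changes the matrix on two rectangles. Each has at most $2N$ rows, and their column sets are $(t_0,t_0+N]$ and $(t_0-2N,t_0]$, which are unions of epochs. By (20) and Lemma 6(a), each rectangle contributes at most $KN$. Hence the first term of (19) is at most $KN\le K\sigma$.

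*Stopping.* If a small channel exists, then $k\ge n/2$. Its blocks are then shorter than $N/2$, so it contributes nothing to the second term.

For a large channel, let $\Pi$ project onto its stopped sites in the interval, and let $q$ be their number. The integrands of $Z^c$ and $\bar Z^c$ differ only at these sites. Lemma 6(c) therefore gives

$$|A:(\bar\Sigma^c-\Sigma^c)|\le Kn_c^4\big(\|\Pi A\|_{\rm tr}+\|A\Pi\|_{\rm tr}\big).$$

By (20), a submatrix of $A$ with $x$ rows and $y$ columns has trace norm at most $K\sqrt{xy}$. Cut the interval into pieces of length $N$ and apply Cauchy–Schwarz. Both trace norms are then at most $K\sqrt{Tq}$, which is at most $Ke^{-R_c/2}(T+\chi_c)$ by Lemma 6(d).

At most $2n_c$ channels share a value of $n_c$. Summing over large channels bounds the second term by $Kn^{-10}T$ plus a variable of $L^p$ norm at most $K\sqrt T$. The first of these constants does not depend on $p$. Since $\tau_k\le n\sigma$, we have $Kn^{-10}T\le m\kappa'/2$ for large $n_0$.

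*Fluctuations.* Condition on all bits and on the Brownian motions of all channels. The $\xi_t$ are then independent truncated Gaussians with means $(S_t-\mu_t)/\lambda_t$. Here

$$\lambda_t=\frac{1-\mu_t^2}{2\phi(\vartheta_t)}\le2,$$

and $\phi$ is the Gaussian density. With $\tilde S_t=\mu_t+\lambda_t\xi_t$, the product $S_tS_s$ is the conditional mean of $\tilde S_t\tilde S_s$ for $t\ne s$. By Jensen's inequality we may replace $S$ by $\tilde S$ in the third term.

The vector $\tilde S$ consists of stochastic integrals. Its covariation agrees with $\bar\Sigma$ off the diagonal, and its size is at most $K\ln^2T$. Lemma 5 bounds the third term by

$$K\ln^4T\cdot\sigma\sqrt m\le Kn^4\sigma m^{2/3}.$$

This proves (a).

For (b), cut time into aligned intervals $Q$ of length $\ell=\max(1,N/n^8)$. Let $A'$ be obtained from $A$ by averaging $1_J(t)\varphi_k(t-s)$ over each $Q\times Q'$. Smoothness of $\varphi$ gives $|A-A'|_F\le Kn^{-4}\sigma$, including the rows at the ends of $J$. By Lemma 5, the centred form of $A-A'$ is at most $K\sigma$ in $L^p$.

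The form of $A'$ is a quadratic form, of Frobenius norm at most $K\sigma$, in the real and imaginary parts of the at most $Kn^{10}$ variables

$$\zeta_Q=\ell^{-1/2}\sum_{t\in Q}e^{i\theta t}\tilde S_t .$$

In $\zeta$, replace $\bar Z^c$ by $Z^c$ for every large channel. For one channel, the integrand of $\zeta_Q$ changes by at most $Kn_c^2$ times the square root of the stopped fraction of $Q$. By Lemma 6(d), the total change of each $\zeta_Q$, and of its integrand, is at most $Kn^{-30}$ in $L^{2p}$. The centred form thus changes by at most $K\sigma$ in $L^p$.

It remains to bound the size of the modified vector $\zeta$. Small channels contribute at most $Kn^{2\delta}$ by Lemma 6(c). For a large channel, evaluate (18) on vectors $v$ that are multiples of $e^{i\theta t}$ on each $Q$. Lemma 6(a) covers the levels whose epochs have length at most $\ell$. Lemma 6(b) covers those with $N_l>8\tau_k$. At most $K\ln n$ levels remain, each with norm at most 1. The total size is therefore at most $Kn^{2\delta}$, and Lemma 5 proves (b). ∎

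### E. Autocorrelation function

*Proof of Theorem 3.* Fix a level, a frequency, and the real or imaginary part. Lemma 7(a) and Lemma 4, with rate $\kappa'$ and $\lambda=Kn^8$, give

$$\|D_i\|_4\le Kn^{36}\sigma .\tag{21}$$

We show that $U_i$ usually follows $D_i$ closely. Let $i$ be at least $6r$ from both ends of its epoch. Consider the event that $|D_{i'}|\le\kappa r$ and $|g_{i'}|\le\kappa/4$ for the $5r$ indices $i'$ preceding $i$. By (21) and Lemma 7(b), it fails with probability at most

$$Kr\,(n^{144}r^{-4}+n^{-\delta p})\le Kr^{-2},$$

where we take $p\ge450/\delta$.

On this event $D$ moves by at most $\kappa/2$ per block, and the second constraint in (16) is inactive. The gap $x=|D-U|$ starts at most at $2\kappa r$ and obeys $x_{i'+1}\le(x_{i'}-\kappa)_++\kappa/2$. Hence $x_i\le\kappa$.

In all cases $x_i\le|D_i|+\kappa r$. By (21), the complementary event contributes at most $K\kappa^2$ to $\mathbb Ex_i^2$. Indices near the ends of epochs have $\mathbb Ex_i^2\le K\kappa^2r^2$ and form a fraction $O(r^{-2})$ of all indices. The long-time average of $\mathbb E|D_i-U_i|^2$ is therefore at most $K\kappa^2$, uniformly in $\theta$.

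Finally we return to the autocorrelations. Let $i=\lfloor T/\tau_k\rfloor$ and $J=(i\tau_k,T]$ at each level. From (15), (17) and $\sum\varphi_k^2=1$,

$$C_j^T=\sum_k\varphi_k(j)\Big[\check D_i(j)-\check U_i(j)+\check g(J)(j)-\alpha_{kj}\big(\check s_i(j)+\check s_i'(j)\big)\Big].$$

Here $\alpha_{kj}\in[0,1]$ is the fraction of the current correction delivered by time $T$. At most two levels contribute to each lag. By Parseval's identity and Lemma 7(b), condition (11) holds with

$$e_N=K\sum_{2^k<2N}n_k^{10\delta}N_k\tau_k\le K\sum_{2^k<2N}n_k^{34\delta}\,\frac{4^k}{\varepsilon_k}\le K(b,\delta)\,Nb_N^2(\ln N)^{34\delta}.$$

Section I E supplies the stationary series. ∎

**Corollary.** *A stationary binary series with $h>0$ and $\mathcal E_N=O(N^2(\ln N)^{2a})$ exists if and only if $a>1/2$.*

*Proof.* For $a\le1/2$ the sum (1) diverges. For $a>1/2$ apply Theorem 3 with $b_N^2=N\ln^{1+\delta}(N+1)$ and $\delta=a-1/2$. ∎

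## IV. Summary

The sum $\sum b_j^{-2}$, which the random-pattern estimate for the CBG holds constant, is a lower bound on the entropy cost of suppressing autocorrelations. This holds up to a constant factor for every nondecreasing profile and every stationary binary series whose entropy is bounded away from zero. For example, the square-root shape $b_j=A\sqrt j$ considered in [1] can be met on $N$ lags at a fixed positive entropy only if $A^2$ grows at least like $\ln N$.

For one window, an energy $E$ above a constant times $N^2$ costs entropy of order $N^2/E$. For all windows together, the boundary lies at a root mean square of $\sqrt{N\ln N}$. Any larger power of the logarithm allows nearly full entropy. A series that suppresses its autocorrelations down to this boundary is determined by its own past.

Three questions remain open. We do not know whether the factor $(\ln N)^\delta$ in Theorem 3 can be removed, or whether the same sizes can be achieved for every lag separately. Moreover, the sum rule says nothing about series of zero entropy, such as the cycles of the deterministic CBG. For those we have only the bound of Lemma 1.
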